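\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[UKenglish]{babel}
\usepackage{hyperref}
\usepackage{times}

\newcommand{\lr}[1]{\langle #1 \rangle}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\CC}{\mathsf{C}}
\newcommand{\opY}{\mathsf{Y}}
\newcommand{\opU}{\mathsf{U}}
\newcommand{\opG}{\mathsf{G}}
\newcommand{\acc}{{\bullet}}
\newcommand{\amb}{{\star}}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\begin{document}

\title{The common core of contingency and accident}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Contingency and accident are often confused. We ask which statements survive the confusion, that is, which properties can be expressed both in the language of contingency and in the language of accident. Over all frames, and over serial frames, this common core is generated by one binary operator, its one-variable part is truth-functional, and membership in it is PSPACE-complete. We give an explicit basis of at most two operators for each of the fifteen frame classes defined by seriality, reflexivity, symmetry, transitivity and Euclideanity. Over these classes, every property in the core is expressed by a single formula whose meaning is the same however each occurrence of its modality is read, as contingency or as accident. Neither conclusion extends to all classes. Over shift-reflexive frames the core has no finite basis, and over a certain four-state frame some property in the core has no such unambiguous expression.
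\end{abstract}

\section{Introduction}

A proposition is contingent, $\nabla\phi$, when it could be true and could be false. It is accidental, $\acc\phi$, when it is true and could be false. Read epistemically, the first notion is ignorance whether and the second is unknown truth. Each has a logic of its own. That of contingency goes back to Montgomery and Routley~\cite{MR} and was developed in, among others, \cite{Humberstone,FWD}. That of accident was introduced by Marcos~\cite{Marcos} and developed in~\cite{FanEA,GV}.

Fan~\cite{Fan} observes that the two notions are regularly run together: Leibniz said `contingent' where we would say `accidental', and one Chinese character has served for both. This led him to the bimodal language $\LL(\nabla,\acc)$, which is the least language containing $\LL(\nabla)$ and $\LL(\acc)$. The same observation suggests the opposite question. \emph{What is the greatest language contained in both?} A sharper version concerns a speaker who has only one word for the two notions. \emph{What can she say without any risk of being misunderstood,} if her hearer may take each occurrence of the word in either sense? The idea of disambiguating occurrences independently comes from Lewis~\cite{Lewis}.

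Earlier work compares the two languages, or combines them. They are equally expressive on reflexive models, and incomparable on arbitrary, symmetric, transitive and Euclidean models (see~\cite[Sec.~3]{Fan}). Each is characterized by a notion of bisimulation~\cite{FWD,FanEA}. Their combination is studied further in~\cite{FanBis,FanNbh}, and some mixed formulas are known to fall into one of the two languages: Wang showed that $\acc\nabla\phi$ is definable with $\nabla$ alone~\cite[Prop.~4]{FanRum}. In the terminology of the survey~\cite{BCGM}, our first question asks for the meet of two finitely generated modal clones. As that survey records, modal clones need not be finitely generated, so there is no general reason for the meet to have a finite syntax. As far as we know, it has not been determined for any of the classes on which the two languages are incomparable.

The answer turns on a formula that already occurs in~\cite{Fan}. An instance of the antecedent of the bridge axiom A7 there is $\acc(\psi\to\phi)\land\acc(\neg\psi\to\phi)$. It is equivalent to
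$$\opY(\phi,\psi):=\phi\land\Diamond(\neg\phi\land\psi)\land\Diamond(\neg\phi\land\neg\psi),$$
which says that $\phi$ is true, and that $\psi$ is contingent among the possibilities in which $\phi$ fails.

We prove the following.
\begin{enumerate}
\item Over all frames and over serial frames, the properties expressible in both languages are exactly those expressible with $\opY$. The translation is explicit, and recognizing these properties is PSPACE-complete (Sec.~\ref{sec.min}).
\item Over Euclidean frames $\opY$ still suffices. Over symmetric frames and over transitive frames, one further operator is needed in each case and is enough. This yields bases for all fifteen classes of the modal cube (Sec.~\ref{sec.ext}).
\item Over each of these fifteen classes our two questions have the same answer: whatever can be said in both languages can be said safely with one ambiguous word (Thm.~\ref{thm.cube}).
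\item Over shift-reflexive frames, no finite set of operators generates the common properties (Sec.~\ref{sec.shift}).
\item Over a certain four-state frame, the two questions have different answers (Sec.~\ref{sec.unsafe}).
\end{enumerate}
We use standard facts on bisimulations, canonical models and the finite model property as in~\cite{BRV}.

\section{Syntax and semantics}\label{sec.syntax}

\subsection{Common formulas and safe expressions}

The language $\LL(\Diamond)$ is built from a countably infinite set of variables with $\neg$, $\land$ and $\Diamond$. It is interpreted as usual in Kripke models $\M=\lr{S,R,V}$. We treat all other modalities as abbreviations:
$$\Box\phi:=\neg\Diamond\neg\phi,\qquad \nabla\phi:=\Diamond\phi\land\Diamond\neg\phi,\qquad \acc\phi:=\phi\land\Diamond\neg\phi,\qquad \Diamond^=\phi:=\phi\lor\Diamond\phi.$$
We write $R^=$ and $\M^=$ for the reflexive closures of $R$ and $\M$. Two formulas are \emph{equivalent over} a class $\CC$ of frames if their biconditional is valid on $\CC$. Note that $\Diamond^=\phi$ is equivalent to $\phi\lor\acc\neg\phi$ over all frames.

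An \emph{operator} is a formula $\theta(p_1,\dots,p_m)$, used as an $m$-ary connective by substitution. For a set $\Theta$ of operators, $\LL(\Theta)$ is the closure of the variables under $\neg$, $\land$ and the members of $\Theta$.

\begin{definition}[Core]
A formula is \emph{common} over $\CC$ if it is equivalent over $\CC$ both to an $\LL(\nabla)$-formula and to an $\LL(\acc)$-formula. The common formulas form the \emph{core} over $\CC$. A set $\Theta$ of operators is a \emph{basis} over $\CC$ if the common formulas are exactly those equivalent over $\CC$ to $\LL(\Theta)$-formulas.
\end{definition}

\begin{definition}[Safe expression]
Let $\LL(\amb)$ be the propositional language with one uninterpreted unary connective $\amb$. A \emph{reading} of $\sigma\in\LL(\amb)$ is obtained by replacing each occurrence of $\amb$, independently of the others, with $\nabla$ or with $\acc$. We say that $\sigma$ \emph{safely expresses} $\alpha$ over $\CC$ if every reading of $\sigma$ is equivalent to $\alpha$ over $\CC$.
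\end{definition}

Validity on a class of frames is closed under substitution and replacement of equivalents. This gives the second sentence of the next fact; the first is immediate.

\begin{fact}\label{fact.closure}
A safely expressible formula is common. If all operators in $\Theta$ are common (safely expressible) over $\CC$, then so are all formulas of $\LL(\Theta)$.
\end{fact}

When a common formula $\alpha$ is under discussion, $P$ is its set of variables, and all formulas and bisimulations are taken over $P$. Its equivalents in $\LL(\nabla)$ and $\LL(\acc)$ can be chosen over $P$, by substituting a member of $P$ for the other variables.

The \emph{colour} of a state is the set of variables in $P$ true at it, and $e_v$ is the one-state reflexive model of colour $v$. Let $\phi^0$ be the result of erasing all diamonds from $\phi$. We call $\phi$ \emph{trivial at} $s$ if $s\vDash\phi\lra\phi^0$. Equivalently, $\phi$ has the same value at $s$ as in $e_v$, where $v$ is the colour of $s$.

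The first item below is the mirror reduction of Marcos~\cite{Marcos}. The second is a variant of Humberstone's R-reduction~\cite{Humberstone}.

\begin{lemma}[Invariance]\
\begin{itemize}
\item[(I1)] Adding or deleting loops does not change the truth of any $\LL(\acc)$-formula at any state.
\item[(I2)] Let two models differ only in the successor set of a state $x$. Suppose that in each model the successors of $x$ agree with one another on all formulas. Then every $\LL(\nabla)$-formula has the same extension in the two models.
\item[(I3)] If the successors of $s$ agree with one another on all formulas, then every $\LL(\nabla)$-formula is trivial at $s$. So is every formula common over $\CC$, provided that $\CC$ contains the frame of the model and the one-state reflexive frame.
\end{itemize}
\end{lemma}

\begin{proof}
Use induction on formulas. For (I1), a successor that witnesses $\acc\phi$ at $s$ is different from $s$. For (I2) and (I3), every formula $\nabla\phi$ is false at the state in question. For the last sentence, formulas equivalent on the one-state reflexive frame have equivalent erasures.
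\end{proof}

\subsection{Three operators}

Besides $\opY$ we need two unary operators:
$$\opU\phi:=\acc\phi\land\Diamond(\phi\land\Box\phi),\qquad\qquad \opG\phi:=\acc\phi\land\Box(\neg\phi\to\Diamond\acc\phi).$$
The first says that $\phi$ is accidental but might have been a necessary truth. The second conjunct of $\opG\phi$ is the antecedent of Grzegorczyk's axiom. In a transitive model, a state satisfying $\opG\phi$ starts an infinite path along which the value of $\phi$ alternates. Hence $\opG\phi$ is never true in a finite partial order.

All we use about the two senses of $\amb$ is that both validate
$$\text{(R1)}\quad \amb\phi\to\Diamond\neg\phi,\qquad\qquad \text{(R2)}\quad \phi\land\Diamond\phi\land\Diamond\neg\phi\to\amb\phi.$$

\begin{proposition}\label{prop.safe}
The following are safely expressible:
\begin{enumerate}
\item[(i)] $\opY(p,q)$ over all frames;
\item[(ii)] $\opU p$ over symmetric frames;
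\item[(iii)] $\opG p$ over transitive frames;
\item[(iv)] $\nabla p$ over reflexive frames, and over transitive Euclidean frames.
\end{enumerate}
\end{proposition}

\begin{proof}
In each case we fix an arbitrary reading of the displayed formula.

(i) Take $p\land\amb(p\lor q)\land\amb(p\lor\neg q)$. By (R1) it implies $\opY(p,q)$. If $s\vDash\opY(p,q)$, then each of the two disjunctions is true at $s$, true at a successor and false at a successor, so (R2) applies.

(ii) Take $p\land\amb p\land\amb(p\to\amb p)$. If it holds at $s$, then by (R1) we have $s\vDash\acc p$, and some successor $t$ satisfies $p\land\neg\amb p$. By symmetry $t\vDash\Diamond p$, so $t\vDash\Box p$ by (R2). Thus $s\vDash\opU p$.

Conversely, let $s\vDash p$ have successors $u\vDash\neg p$ and $t\vDash p\land\Box p$. In either sense $\amb p$ is true at $s$ and false at $t$. So $p\to\amb p$ is true at $s$ and $u$ and false at $t$, and (R2) applies.

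(iii) Put $\sigma_1:=p\land\amb p$, $\sigma_2:=\neg p\land\amb\neg\sigma_1$ and $\sigma_3:=p\lor\amb\neg\sigma_1$, and take
$$p\land\amb\neg\sigma_2\land\neg\amb\sigma_3.$$
By (R1), every reading of $\amb\neg\sigma_1$ implies $\Diamond\acc p$. Suppose that the formula holds at $s$. Then $s\vDash p$, and some successor satisfies $\neg p\land\Diamond\acc p$. So $s\vDash\acc p$, and $s\vDash\Diamond p$ by transitivity. Hence $\sigma_3$ is true at $s$ and at some successor. By (R2) and the last conjunct, it is true at all successors. This gives $s\vDash\opG p$.

Conversely, let $s\vDash\opG p$, and let $u$ be any successor of $s$ with $u\vDash\neg p$. There is at least one. By transitivity and $\opG p$ there is a path $uRtRu'Rt'$ with $p$ true at $t,t'$ and false at $u'$. By (R2), every reading of $\sigma_1$ is true at $t$, and clearly it is false at $u$ and $u'$. So every reading of $\amb\neg\sigma_1$, $\sigma_2$ and $\sigma_3$ is true at $u$. It follows that $s\vDash\Box\sigma_3$, whence $s\vDash\neg\amb\sigma_3$ by (R1). Finally, $\neg\sigma_2$ is true at $s$ and $t$ and false at $u$, so $s\vDash\amb\neg\sigma_2$.

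(iv) Over reflexive frames take $(p\land\amb p)\lor(\neg p\land\amb\neg p)$ and use (R1) and (R2). In a transitive Euclidean frame, $sRt$ implies $R(t)=R(s)$. There $\opG p$ is equivalent to $p\land\nabla p$, so $\nabla p$ is equivalent to $\opG p\lor\opG\neg p$. Now use (iii) and Fact~\ref{fact.closure}.
\end{proof}

Our main syntactic tool is an analogue for $\opY$ of the almost-definability schemas AD of~\cite{FWD} and NAD of~\cite{Fan}.

\begin{proposition}\label{prop.schema}
The following schema is valid:
$$\opY(\phi,\psi)\to\bigl(\Diamond^=\chi\lra \chi\lor\opY(\phi\land\neg\chi,\chi\land\psi)\lor\opY(\phi\land\neg\chi,\chi\land\neg\psi)\bigr).$$
\end{proposition}

\begin{proof}
Each disjunct implies $\Diamond^=\chi$. Conversely, let $s\vDash\opY(\phi,\psi)\land\neg\chi$, and let $u$ be a successor satisfying $\chi$. Suppose $u\vDash\psi$; the other case is symmetric. Choose a successor $t\vDash\neg\phi\land\neg\psi$. Then $\phi\land\neg\chi$ is true at $s$ and false at $t$ and $u$, while $\chi\land\psi$ is true at $u$ and false at $t$.
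\end{proof}

For a set $\Gamma$ of formulas, the \emph{$\Gamma$-type} of a state is the set of members of $\Gamma$ true at it. A state $s$ is \emph{$\Gamma$-rich} if at least three $\Gamma$-types occur in $R^=(s)$, and \emph{$\Gamma$-poor} otherwise. Thus $s$ is $\Gamma$-rich iff it has two successors whose types differ from each other and from that of $s$. This holds iff $s\vDash\opY(\gamma_1\land\gamma_2,\gamma_3)$ for some $\gamma_1,\gamma_2,\gamma_3$ that are members of $\Gamma$ or negations of members. Taking disjunctions over all such triples and applying Prop.~\ref{prop.schema}, we obtain the following.

\begin{corollary}\label{cor.rich}
For finite $\Gamma$ and any $\chi$, there are formulas $\rho_\Gamma$ and $\Diamond_\Gamma\chi$ such that $\rho_\Gamma$ is true exactly at the $\Gamma$-rich states, and $\Diamond_\Gamma\chi$ is equivalent to $\rho_\Gamma\land\Diamond^=\chi$. They are built from $\Gamma$ and from $\Gamma\cup\{\chi\}$, respectively, by $O(|\Gamma|^3)$ applications of Boolean connectives and unnested applications of $\opY$.
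\end{corollary}

\section{The core over all frames}\label{sec.min}

Fix $\alpha\in\LL(\Diamond)$ of modal depth $n$, and let $\Sigma_k$ be the set of its subformulas of depth at most $k$. We define maps $f_k:\Sigma_k\to\LL(\opY)$. Each fixes the variables and commutes with $\neg$ and $\land$, which determines $f_0$. Given $f_0,\dots,f_k$, put
$$\Gamma_k:=\bigcup_{j\le k}f_j[\Sigma_j],\qquad\qquad f_{k+1}(\Diamond\phi):=\Diamond_{\Gamma_k}f_k(\phi)\lor(\neg\rho_{\Gamma_k}\land\phi^0).$$
So a rich state keeps its successors and is given a loop, while a poor state is treated as if it saw only itself. We shall show that a common formula cannot notice this change.

In this section $a,b,c$ range over pointed serial models. Write $a\approx_k b$ if $a$ and $b$ are linked by a finite sequence of pointed serial models in which any two neighbours agree on $\LL(\nabla)$, or agree on $\LL(\acc)$, or agree on $\Sigma_k$. For a colour $v$ and $m\ge1$, let $v\lr{a_1,\dots,a_m}$ consist of disjoint copies of the $a_i$ and a new distinguished state of colour $v$, whose successors are the distinguished states of the copies.

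\begin{lemma}\label{lem.cong}\
\begin{enumerate}
\item[(i)] If each $a_i$ is $\approx_k$-related to some $b_j$, and each $b_j$ to some $a_i$, then $v\lr{a_1,\dots,a_m}\approx_{k+1}v\lr{b_1,\dots,b_l}$.
\item[(ii)] $v\lr{e_v,c}\approx_{k+1}e_v$ for every $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Repeating or reordering entries gives a bisimilar model. So it suffices to replace one entry by a neighbour in a linking sequence. If the two entries agree on $\LL(\nabla)$, then so do the two roots, by induction on formulas. The same goes for $\LL(\acc)$. If the entries agree on $\Sigma_k$, then the roots agree on $\Sigma_{k+1}$.

(ii) By (I3), $e_v$ and $v\lr{c}$ agree on $\LL(\nabla)$. Together with (i), this gives the first and last steps of
$$v\lr{e_v,c}\ \approx_{k+1}\ v\lr{v\lr{c},c}\ \approx_{k+1}\ v\lr{c}\ \approx_{k+1}\ e_v.$$
For the middle step, identifying the two added states and the two copies of $c$ is a bounded morphism between the reflexive closures. By (I1), the two models agree on $\LL(\acc)$.
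\end{proof}

\begin{lemma}\label{lem.normal}
For every $k$ and every $a$, there is $a^k\approx_k a$ such that
$$a^k\vDash\phi\iff a\vDash f_k(\phi)\qquad\text{for all }\phi\in\Sigma_k.$$
If $k=0$ or $a$ is $\Gamma_{k-1}$-poor, we may take $a^k=e_v$, where $v$ is the colour of $a$.
\end{lemma}

\begin{proof}
The case $k=0$ is clear. Assume the lemma for $k$. If $b$ and $c$ agree on $\Gamma_k$, then $b^k$ and $c^k$ agree on $\Sigma_k$. Hence
\begin{equation}\label{eq.type}
\text{models with the same $\Gamma_k$-type are $\approx_k$-related.}
\end{equation}

Let $a$ have colour $v$. By (I1) and Prop.~\ref{prop.safe}(i), taking the reflexive closure changes neither the $\approx_{k+1}$-class of $a$ nor the truth of any $\LL(\opY)$-formula. So we may assume that the model is reflexive. Choose successors $b_1,\dots,b_m$ of $a$ that represent all $(\Sigma_k\cup\Gamma_k)$-types of its successors. Then $a$ agrees with $v\lr{b_1,\dots,b_m}$ on $\Sigma_{k+1}$.

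\begin{itemize}
\item Case $a$ is $\Gamma_k$-rich. Put $a^{k+1}:=v\lr{b_1^k,\dots,b_m^k}$. By Lemma~\ref{lem.cong}(i), $a^{k+1}\approx_{k+1}a$. For $\Diamond\phi\in\Sigma_{k+1}$, we have $a^{k+1}\vDash\Diamond\phi$ iff some $b_i\vDash f_k(\phi)$, iff $a\vDash\Diamond^=f_k(\phi)$, iff $a\vDash f_{k+1}(\Diamond\phi)$. The atomic and Boolean cases are immediate.

\item Case $a$ is $\Gamma_k$-poor. Then $a\vDash f_{k+1}(\phi)\lra\phi^0$ for all $\phi\in\Sigma_{k+1}$, so it remains to show $a\approx_{k+1}e_v$. Either $k=0$ or $a$ is also $\Gamma_{k-1}$-poor, so $a\approx_k e_v$ by the induction hypothesis. The $b_i$ have at most two $\Gamma_k$-types, and by reflexivity one of them is the type of $a$. Let $c$ be a $b_i$ of the other type, or $e_v$ if there is none. By \eqref{eq.type} and Lemma~\ref{lem.cong},
$$a\approx_{k+1}v\lr{b_1,\dots,b_m}\approx_{k+1}v\lr{e_v,c}\approx_{k+1}e_v.$$
\end{itemize}
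This completes the induction.
\end{proof}

\begin{theorem}\label{thm.K}
Let $\CC$ be the class of all frames or of all serial frames. A formula $\alpha$ of modal depth $n$ is common over $\CC$ iff it is equivalent over $\CC$ to $f_n(\alpha)$. In particular, $\{\opY\}$ is a basis over $\CC$.
\end{theorem}

\begin{proof}
Every $\LL(\opY)$-formula is common, by Prop.~\ref{prop.safe}(i) and Fact~\ref{fact.closure}. Conversely, let $\alpha$ be common. Then it is invariant under $\approx_n$. By Lemma~\ref{lem.normal}, for every pointed serial model $a$ we have $a\vDash\alpha$ iff $a^n\vDash\alpha$ iff $a\vDash f_n(\alpha)$. This settles the serial case. If $\CC$ is the class of all frames, then by (I1) both $\alpha$ and $f_n(\alpha)$ have the same extension in any model $\M$ as in the serial model $\M^=$.
\end{proof}

By Cor.~\ref{cor.rich}, $f_n(\alpha)$ has modal depth at most $n$. It can be computed in polynomial time if repeated subformulas are shared.

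\begin{corollary}\label{cor.K}
Over all frames, and over serial frames:
\begin{enumerate}
\item[(i)] every common formula in one variable is equivalent to a Boolean formula;
\item[(ii)] deciding whether an $\LL(\Diamond)$-formula is common is PSPACE-complete.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) If $\phi$ and $\psi$ are Boolean, then $\opY(\phi,\psi)$ can be true only in the presence of three colours. With one variable there are two. Now use induction on $\LL(\opY)$-formulas.

(ii) We test the validity of $\alpha\lra f_n(\alpha)$. The usual depth-first procedure for $\mathbf K$ and $\mathbf{KD}$ stores sets of subformulas along a branch whose length is bounded by the modal depth. So it needs only polynomial space, even when subformulas are shared.

For hardness, satisfiability in both logics is PSPACE-hard~\cite{Ladner}. Given $\phi$ and a new variable $q$, consider $\neg q\land\Diamond(q\land\phi)$. If $\phi$ is unsatisfiable, this formula is equivalent to $\bot$, hence common. Otherwise it is true at some state with exactly one successor. Its erasure is contradictory, so by (I3) it is not common.
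\end{proof}

Thus the two notions share no unary modality other than the truth functions, although they do share a binary one. Over serial frames the contrast with the bimodal language is as large as it could be, since there $\Box\phi$ is equivalent to $(\phi\land\neg\acc\phi)\lor(\neg\nabla\phi\land\acc\neg\phi)$.\footnote{The 2018 preprint~\cite[Sec.~3]{Fan} states that $\LL(\nabla,\acc)$ is weaker than $\LL(\Diamond)$ on serial models, but the two models used there are separated by $\acc\neg\nabla p$. None of our proofs depends on this point.}

\section{Extensions}\label{sec.ext}

Restricting the frames can enlarge the core. The proof above passes through auxiliary models that need not be symmetric, transitive or Euclidean, so each of these conditions requires its own argument. In each case the proposed operators are common by Prop.~\ref{prop.safe}, and we only have to show that they express every common formula.

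\subsection{Symmetric frames}

\begin{theorem}\label{thm.B}
$\{\opY,\opU\}$ is a basis over symmetric frames and over serial symmetric frames.
\end{theorem}

\begin{proof}
Let $\alpha$ be common, and let $\Lambda$ be the set of $\LL(\opY,\opU)$-formulas over $P$. Both classes are closed under reflexive closure, which by (I1) preserves common formulas. So it suffices to find a member of $\Lambda$ equivalent to $\alpha$ over reflexive symmetric frames.

Let $\M=\lr{S,R,V}$ be the canonical model of $\mathbf{KTB}$ over $P$. Write $s\sim t$ if $s$ and $t$ agree on $\Lambda$. As $\Lambda$ is closed under Boolean connectives, by compactness it suffices to show that $\alpha$ is constant on each $\sim$-class $[s]$.

Put $N(s):=\{[t]\mid sRt\}$. Call $s$ rich if it is $\Lambda$-rich, that is, if $|N(s)|\ge3$, and poor otherwise. Richness is witnessed by a formula of $\Lambda$, so it depends only on $[s]$. Since $\M$ is modally saturated,
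\begin{equation}\label{eq.sat}
[u]\in N(s)\iff s\vDash\Diamond\chi\text{ for every $\chi\in\Lambda$ true at $u$.}
\end{equation}
We establish three claims.

\medskip\noindent(a) \emph{If $s\sim s'$ and $s$ is rich, then $N(s)=N(s')$.} By Prop.~\ref{prop.schema}, $s$ and $s'$ agree on $\Diamond\chi$ for all $\chi\in\Lambda$. Now use \eqref{eq.sat}.

\medskip\noindent(b) \emph{If $s\sim t$ and $sRt$, then $N(s)=N(t)$.} The hypothesis is symmetric, so we show $N(s)\subseteq N(t)$. Suppose $sRu$ and $[u]\notin N(t)$. By \eqref{eq.sat}, there is $\phi\in\Lambda$ false at $u$ with $t\vDash\Box\phi$. By reflexivity and symmetry, $\phi$ is true at $t$ and at $s$. Then $\opU\phi$ is true at $s$ and false at $t$, contrary to $s\sim t$.

\medskip
Let $sZs'$ mean that $s\sim s'$ and $N(s)=N(s')$. This is an equivalence relation.

\medskip\noindent(c) \emph{If $sZs'$, $sRt$, $s'Rt'$ and $t\sim t'$, then $tZt'$.} If $t$ is rich, use (a). If $t\sim s$, then (b) gives $N(t)=N(s)=N(s')=N(t')$. In the remaining case $t$ and $t'$ are poor and $[t]\ne[s]$, so $N(t)=\{[t],[s]\}=N(t')$.

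\medskip
By (c), $Z$ is a bisimulation. By (a), $\alpha$ is therefore constant on the class of any rich state. It remains to show that $\alpha$ is trivial at each poor state $s$.

Choose a successor $t$ of $s$ with $N(s)=\{[s],[t]\}$, allowing $t=s$. By (b), and by (c) with $s'=s$, every successor of $s$ is $Z$-related to $s$ or to $t$. Form $\N$ by adding to $\M$ a state $s^*$ with the colour of $s$, and arrows from $s^*$ to $t$ and back. This model is serial and symmetric.

The relation $Z\cup\{(s^*,x)\mid sZx\}$ is a bisimulation between $\N^=$ and $\M$. Indeed, if $sZx$, then the successors of $x$ represent exactly the $Z$-classes of $s$ and $t$, and these are matched by the successors $s^*$ and $t$ of $s^*$. The new arrow from $t$ to $s^*$ is matched in the same way as the old arrow from $t$ to $s$. By (I1), $\alpha$ has the same value at $(\M,s)$ as at $(\N,s^*)$. Since $s^*$ has only one successor, $\alpha$ is trivial there by (I3).
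\end{proof}

\subsection{Transitive frames}

Fix a formula $\alpha$ that is common over transitive frames or over serial transitive frames. Within serial transitive models, its truth is preserved by bisimulations and by the changes in (I1) and (I2).

We work with finite preordered models. An \emph{endpoint} is a state $x$ with $R(x)=\{x\}$. For $W\subseteq S$, let $\M_W$ be obtained from $\M$ by turning each state of $W$ into an endpoint. This model is again preordered. The next two lemmas show that certain two-coloured parts of a model can be turned into endpoints without affecting $\alpha$.

\begin{lemma}\label{lem.point}
Let $x$ be a state of a finite preordered model $\M$. Suppose that $E:=R(x)\setminus\{x\}$ consists of endpoints and that $R(x)$ has at most two colours. Then $\alpha$ has the same extension in $\M$ and in $\M_{\{x\}}$.
\end{lemma}

\begin{proof}
If $E$ is empty, there is nothing to prove. Suppose that $E$ has one colour. Delete the loop at $x$, using (I1); the model stays serial and transitive. Then replace the successor set $E$ of $x$ by $\{x\}$, using (I2).

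Now let $E=E_v\cup E_w$ have two colours, where $v$ is the colour of $x$. Let $\M'$ be $\M$ without the arrows from $x$ to $E_v$. It is preordered, the previous case applies to it, and $\M'_{\{x\}}=\M_{\{x\}}$. So it suffices to compare $\M$ with $\M'$.

Add to $\M'$ a state $y$ of colour $v$, seen by exactly those old states that see $x$, including $x$ itself. Define $\N_1$, $\N_2$ and $\N_3$ by giving $y$ the successor sets
$$\{y\},\qquad E_w,\qquad \{y\}\cup E_w,$$
respectively. All three models are serial and transitive. The identity on the old states, together with all pairs of endpoints of colour $v$, is a bisimulation between $\M$ and $\N_1$. We pass from $\N_1$ to $\N_2$ by (I2), and from $\N_2$ to $\N_3$ by (I1). Finally, sending $y$ to $x$ and fixing the old states is a bounded morphism from $\N_3$ onto $\M'$.
\end{proof}

A cluster with two colours cannot be treated by these steps directly. We first put a long alternating chain above it, so that $\alpha$ no longer depends on the arrows inside the cluster.

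\begin{lemma}\label{lem.cluster}
Let $X$ be a cluster of a finite preordered model $\M$, and let $E$ be the set of its successors outside $X$. Suppose that $E$ consists of endpoints, that $X\cup E$ has at most two colours, and that $E$ has two colours if $X$ has. Then $\alpha$ has the same extension in $\M$ and in $\M_X$.
\end{lemma}

\begin{proof}
Let $\M^-$ be $\M$ without the arrows between distinct states of $X$. It is preordered. Applying Lemma~\ref{lem.point} to the states of $X$ in turn leads from $\M^-$ to $\M_X$. So it suffices to compare $\M$ with $\M^-$. If $X$ has one colour, the union of the identity and $X\times X$ is a bisimulation between them.

Suppose that $X$, and hence $E$, has two colours $v,w$. Extend $\M$ to a preordered model $\N$ by a set $H=\{c_1,\dots,c_m\}$ of new states, coloured alternately $v$ and $w$. The old states that see $H$ are exactly those that see $X$, and they see all of $H$. The successor set of $c_i$ is $\{c_1,\dots,c_i\}\cup E$. Extend $\M^-$ to $\N^-$ in the same way.

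The set of subformulas $\Diamond\phi$ of $\alpha$ true at $c_i$ increases with $i$ and does not depend on $m\ge i$. We choose $m\geq 2$ so that this set is the same for $c_{m-1}$ and $c_m$.

Applying Lemma~\ref{lem.point} to $c_1,\dots,c_m$, in this order, leads from $\N$ to $\N_H$. Sending each $c_i$ to a member of $E$ of the same colour, and fixing the old states, is a bounded morphism from $\N_H$ onto $\M$. So $\alpha$ has the same value at each old state in $\N$ as in $\M$. The same argument applies to $\N^-$ and $\M^-$. It remains to compare $\N$ with $\N^-$.

For $x\in X$, let $\hat x$ be whichever of $c_{m-1},c_m$ has the colour of $x$. We claim that, in each of the two models, $x$ and $\hat x$ agree on all subformulas of $\alpha$. The only nontrivial case of the induction is $\Diamond\phi$. If $\hat x\vDash\Diamond\phi$, then $x\vDash\Diamond\phi$ by transitivity. If $x\vDash\Diamond\phi$, then $\phi$ holds somewhere in $X\cup H\cup E$, and by the induction hypothesis it holds somewhere in $H\cup E$. So $c_m\vDash\Diamond\phi$, and $\hat x\vDash\Diamond\phi$ by the choice of $m$.

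The generated submodel on $H\cup E$ is the same in $\N$ and $\N^-$. By the claim, each state of $X$ therefore satisfies the same subformulas of $\alpha$ in both models. Every other state has the same successors in both, so a further induction extends this to all states.
\end{proof}

The condition on the colours of $E$ is the place where $\opG$ enters.

\begin{theorem}\label{thm.4}
$\{\opY,\opG\}$ is a basis over transitive frames and over serial transitive frames.
\end{theorem}

\begin{proof}
Let $\ell$ range over the literals over $P$. Put $g:=\bigvee_\ell\opG\ell$, let $\Gamma$ consist of $P$ and the formulas $\opG\ell$, and define
$$\Diamond'\chi:=\chi\lor\Diamond_\Gamma\chi\lor(g\land\opG\neg\chi).$$
Let $\alpha'\in\LL(\opY,\opG)$ be the result of replacing each $\Diamond$ in $\alpha$ by $\Diamond'$. We show that $\alpha$ and $\alpha'$ have the same extension in every finite preordered model $\M$. By the finite model property of $\mathbf{S4}$, they are then equivalent over all preorders. As both are common, (I1) extends the equivalence to the given class.

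Call $s$ \emph{flat} if $R(s)$ has at most two colours and contains no state satisfying $g$. The set $F$ of flat states is closed under $R$.

\medskip\noindent\emph{Step 1: $\alpha$ has the same extension in $\M$ and $\M_F$.} List the clusters in $F$ so that each sees only itself and earlier ones, and apply Lemma~\ref{lem.cluster} to them in this order. When we reach a cluster $X$, it has the same successors as in $\M$, and those outside $X$ form a set $E$ of endpoints. Only the last hypothesis of the lemma needs checking.

Suppose that $X$ has two colours $v,w$ and that $w$ does not occur in $E$. Choose a literal $\ell$ true under $v$ and false under $w$, and a state $x\in X$ of colour $v$. In $\M$ we have $x\vDash\acc\ell$, and every successor of $x$ that falsifies $\ell$ lies in $X$ and so sees $x$. Thus $\M,x\vDash\opG\ell$, contrary to flatness.

\medskip\noindent\emph{Step 2: in $\M$, the formula $\Diamond'\chi$ agrees with $\chi$ at flat states, and with $\Diamond\chi$ at all other states.} A flat state is $\Gamma$-poor and falsifies $g$, which gives the first part. For the second, each disjunct of $\Diamond'\chi$ implies $\Diamond\chi$, and the converse holds at $\Gamma$-rich states by Cor.~\ref{cor.rich}.

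So let $s$ be $\Gamma$-poor and not flat. Then some $t\in R(s)$ satisfies some $\opG\ell$. It satisfies $\ell$ and has a successor $u\vDash\neg\ell$, so the $\Gamma$-types of $t$ and $u$ are the only ones in $R(s)$. Hence every $\ell$-state in $R(s)$ satisfies $\opG\ell$, and in particular sees a $\neg\ell$-state. Also, every $\neg\ell$-state in $R(t)$ sees an $\ell$-state. These two facts give $u\vDash\opG\neg\ell$. Hence every $\neg\ell$-state in $R(s)$ satisfies $\opG\neg\ell$, and so sees an $\ell$-state.

Thus every state in $R(s)$ sees both colours, and $s$ is bisimilar to a state of the two-state cluster with these colours. There $g$ is true and $\opG\neg\chi$ is equivalent to $\neg\chi\land\Diamond\chi$. So $\Diamond\chi$ implies $\Diamond'\chi$ at $s$.

\medskip
By Step 2 and induction, $\M,s\vDash\alpha'$ iff $\M_F,s\vDash\alpha$. By Step 1, this holds iff $\M,s\vDash\alpha$.
\end{proof}

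The argument also covers the finite frames of provability logic, where $\nabla$ is read as `undecidable' and $\acc$ as `true but unprovable'.

\begin{corollary}
$\{\opY\}$ is a basis over finite irreflexive transitive frames.
\end{corollary}

\begin{proof}
Let $\alpha$ be common over this class; we may assume $\alpha\in\LL(\acc)$. Lemma~\ref{lem.point} holds for $\alpha$ on finite partial orders. Indeed, the step from $\M$ to $\M_{\{x\}}$ in the one-colour case, and the step from $\N_1$ to $\N_3$, can each be made by deleting all loops, applying (I2) and restoring the loops. The other steps are bisimulations.

In a finite partial order all clusters are singletons and $\opG$ is never true. So the proof of Thm.~\ref{thm.4}, with $\bot$ in place of $\opG$, gives an $\LL(\opY)$-formula equivalent to $\alpha$ on finite partial orders. Now delete the loops, using (I1).
\end{proof}

\subsection{Euclidean frames}

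\begin{theorem}\label{thm.5}
$\{\opY\}$ is a basis over Euclidean frames and over serial Euclidean frames.
\end{theorem}

\begin{proof}
Let $\alpha$ be common; we may assume $\alpha\in\LL(\acc)$. In a Euclidean model, the states reachable from $s$ in at least one step, if there are any, form a cluster in which every state sees exactly that cluster.

Let $v$ be the colour of $s$. Let $A_1$ be the set of colours of its successors, let $A_2\supseteq A_1$ be the set of colours of the cluster, and put $A:=A_1\cup\{v\}$. The triple $(v,A_1,A_2)$ determines $s$ up to bisimilarity. Successors of $s$ that have the same colour are bisimilar.

Let $\delta_w$ be the conjunction of literals describing the colour $w$, and put
$$\Gamma:=P\cup\{\Diamond_P\delta_w\mid w\subseteq P\}.$$
The $\Gamma$-type of $s$ records its colour and whether $|A|\ge3$, and if so it also records $A$. The type of a successor of $s$ does the same with $A_2$ in place of $A$.

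Suppose that $s$ and $s'$, in models based on frames of the class, agree on $\Gamma$, on $\rho_\Gamma$, and on $\Diamond_\Gamma\chi$ for each conjunction $\chi$ describing a $\Gamma$-type. We show that they agree on $\alpha$. It follows that $\alpha$ is equivalent to a Boolean combination of these finitely many $\LL(\opY)$-formulas. We use primes for the data of $s'$.

\begin{itemize}
\item Case both are $\Gamma$-poor. It suffices to show that $\alpha$ is trivial at $s$, the argument for $s'$ being the same. If $|A_1|\le1$, use (I3). Otherwise $A=A_1=\{v,w\}$ for some $w\neq v$. Then also $A_2=\{v,w\}$, since if $|A_2|\ge3$, then $s$ and its successors would have three types. Let $c$ be the two-state cluster with colours $v,w$, pointed at its state of colour $w$. Then $s$ is bisimilar to the reflexive closure of $v\lr{c}$. The model $v\lr{c}$ is serial and Euclidean, and its root has one successor. Now use (I1) and (I3).

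\item Case both are $\Gamma$-rich. Then the same types occur in $R^=(s)$ and $R^=(s')$, so $A=A'$. There are two successors of $s$ whose types differ from each other and from that of $s$. They have different colours, and their types also occur at successors of $s'$. These two types determine $A_2$: either they record it, or it consists of their two colours. Hence $A_2=A_2'$. If $A_1=A_1'$, then $s$ and $s'$ are bisimilar.

Otherwise we may assume $v\in A_1\setminus A_1'$. Let $x$ be a successor of $s$ of colour $v$. Its type occurs in $R^=(s')$, where only $s'$ has colour $v$. So $x$ has the type of $s'$, which is the type of $s$. The number of types in $R^=(s)$ is therefore $|A|$, and $|A|\ge3$ by richness. As $x$ and $s$ have the same type, $A=A_2$. In the two reflexive closures, every state reachable from $s$ or $s'$ now sees exactly the colours in $A$. So sameness of colour is a bisimulation, and (I1) applies.
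\end{itemize}
In both cases $s$ and $s'$ agree on $\alpha$.
\end{proof}

\subsection{The modal cube}

Combining seriality, reflexivity, symmetry, transitivity and Euclideanity gives fifteen distinct classes of frames. We name them after their logics.

\begin{theorem}\label{thm.cube}
Over each of the fifteen classes, a formula is common iff it is safely expressible, and the core has the following basis.
\[
\begin{array}{|l|l|}
\hline
\text{Class}&\text{Basis}\\
\hline
\mathrm{K,\ D,\ K5,\ D5}&\opY\\
\mathrm{KB,\ DB}&\opY,\ \opU\\
\mathrm{K4,\ D4}&\opY,\ \opG\\
\mathrm{K45,\ D45,\ KB5,\ T,\ TB,\ S4,\ S5}&\nabla\\
\hline
\end{array}
\]
No class in the first three rows has a basis of unary operators. In the second and third rows, neither operator can be omitted.
\end{theorem}

\begin{proof}
The first three rows are Thms.~\ref{thm.K}, \ref{thm.B}, \ref{thm.4} and~\ref{thm.5}. Each class in the last row consists of reflexive frames or of transitive Euclidean frames. So $\nabla p$ is common there by Prop.~\ref{prop.safe}(iv), which makes $\{\nabla\}$ a basis. All the listed operators are safely expressible over the respective classes. By Fact~\ref{fact.closure}, so is every common formula.

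For unary bases, use the three-state cluster in the first two rows. In the third, use the partial order consisting of a root and two endpoints. On the first frame $\opU$ is never true, and on the second $\opG$ is never true. As in Cor.~\ref{cor.K}(i), every one-variable formula built from the basis is then trivial at every state, under every valuation. So every common unary operator acts on the frame as a truth function. But $\opY$ does not.

In particular, $\opY$ cannot be omitted. Neither can $\opU$ or $\opG$. One-variable $\LL(\opY)$-formulas are truth-functional, whereas $\opU p$ and $\opG p$ are false in one-state models and satisfiable in their classes: $\opU p$ on the reflexive symmetric path with three states, and $\opG p$ on the two-state cluster.
\end{proof}

\section{Beyond the cube}

Thm.~\ref{thm.cube} says that the core is finitely generated and that it can be expressed safely. Neither statement holds for arbitrary classes of frames.

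\subsection{A core without a finite basis}\label{sec.shift}

A frame is \emph{shift-reflexive} if $sRt$ implies $tRt$. This is the condition defined by $\Box(\Box p\to p)$, familiar from deontic logic. A rooted frame of this kind is reflexive except possibly at its root.

\begin{theorem}
Over shift-reflexive frames, and over serial shift-reflexive frames, the core has no basis of bounded modal depth. In particular, it has no finite basis.
\end{theorem}

\begin{proof}
For $d\ge1$ put $\alpha_d:=\opY(\neg p,\Box^dp)$. This formula is safely expressible, hence common. To see this, let $\tau_0:=p$ and $\tau_{i+1}:=\tau_i\land\neg\amb\tau_i$. In reflexive models every reading of $\tau_d$ is equivalent to $\Box^dp$. In a shift-reflexive model every successor generates a reflexive submodel. So the proof of Prop.~\ref{prop.safe}(i), which uses the value of $q$ only at successors, shows that
$$\neg p\land\amb(\neg p\lor\tau_d)\land\amb(\neg p\lor\neg\tau_d)$$
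safely expresses $\alpha_d$.

Suppose that $\Theta$ is a basis whose members have depth at most $d$. Consider the model $\M$ given by
$$y\longleftarrow r\longrightarrow x_0\longrightarrow x_1\longrightarrow\cdots\longrightarrow x_d,$$
with a loop at every state except $r$. Let $p$ be false exactly at $r$ and $x_d$, and let all other variables be false everywhere. The frame is serial and shift-reflexive.

Every common formula of depth at most $d$ is trivial at every state of $\M$. At $y$ and $x_d$ this is (I3). At $x_i$ with $i<d$, pass to the generated submodel and delete the loop at $x_i$. The result is serial and shift-reflexive, and $x_i$ has one successor, so (I1) and (I3) apply. At $r$, note that $x_0$ and $y$ agree on formulas of depth less than $d$. So we may delete the arrow from $r$ to $x_0$ and apply (I3).

It follows by induction that every $\gamma\in\LL(\Theta)$, whatever its depth, is trivial throughout $\M$. Indeed, for $\theta\in\Theta$, the induction hypothesis gives $\theta(\gamma_1,\dots,\gamma_m)$ the same extension as $\theta(\gamma_1^0,\dots,\gamma_m^0)$. The latter is common, has depth at most $d$, and has the same erasure.

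Hence no $\LL(\Theta)$-formula distinguishes $(\M,r)$ from the one-state reflexive model in which all variables are false. But $\alpha_d$ is true in the first and false in the second, a contradiction.
\end{proof}

\subsection{A common formula without a safe expression}\label{sec.unsafe}

If the hearer must take all occurrences of $\amb$ in the same sense, then a general argument works, because the speaker can test which sense he has chosen. Write $\sigma^\nabla$ and $\sigma^\acc$ for the two uniform readings of $\sigma$.

\begin{proposition}
Let $\CC$ contain the one-state reflexive frame. If $\alpha$ is common over $\CC$, then some $\LL(\amb)$-formula has both of its uniform readings equivalent to $\alpha$ over $\CC$.
\end{proposition}

\begin{proof}
Choose $\sigma$ and $\tau$ such that $\sigma^\nabla$ and $\tau^\acc$ are equivalent to $\alpha$. Let $\delta$ be the disjunction of the formulas $\amb\chi\land\amb\neg\chi$, where $\amb\chi$ is a subformula of $\sigma$ or $\tau$. Take $(\delta\land\sigma)\lor(\neg\delta\land\tau)$.

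Since $\delta^\acc$ is contradictory, the $\acc$-reading is equivalent to $\tau^\acc$. Where $\delta^\nabla$ is true, the $\nabla$-reading agrees with $\sigma^\nabla$. At a state of colour $v$ where $\delta^\nabla$ is false, $\sigma^\nabla$ and $\tau^\nabla$ have the values they have in $e_v$. These values are equal, because in $e_v$ the formula $\tau^\nabla$ agrees with $\tau^\acc$, and hence with $\sigma^\nabla$.
\end{proof}

For independent readings there is no such general result.

\begin{proposition}
There is a four-state frame over which some common formula is not safely expressible.
\end{proposition}

\begin{proof}
Take the states $r,x,y,z$ with
$$R(r)=\{x,y\},\qquad R(x)=\{x,z\},\qquad R(y)=R(z)=\{z\}.$$
Let $\pi_1:=\neg p\land\neg q$, $\pi_2:=p\land\neg q$ and $\pi_3:=q$, which are pairwise incompatible. Put
\begin{align*}
\alpha&:=\pi_1\land\neg\nabla\pi_2\land\nabla(\pi_2\land\nabla\pi_3),\\
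\beta&:=\pi_1\land\Diamond^=(\pi_2\land\Diamond^=\pi_3)\land\neg\Diamond^=(\neg\pi_2\land\Diamond^=\pi_3).
\end{align*}
We claim that each is true at a state iff that state is $r$ and
\begin{equation}\label{eq.val}
r\vDash\pi_1,\qquad x\vDash\pi_2,\qquad y\vDash\pi_2,\qquad z\vDash\pi_3.
\end{equation}
If \eqref{eq.val} holds, then both are true at $r$ by inspection. For the converse, $\pi_2\land\nabla\pi_3$ is always false at $y$ and $z$. So if $\alpha$ holds at $s$, then $sRx$ and $x\vDash\pi_2\land\nabla\pi_3$. This gives $z\vDash\pi_3$. It also gives $s\ne x$, so $s=r$, and then $y\vDash\pi_2$ by the second conjunct. If $\beta$ holds at $s$, its first two conjuncts give a path through three distinct states. So $s=r$ and $z\vDash\pi_3$, and the third conjunct makes $\pi_2$ true at $x$ and $y$. This proves the claim. As $\Diamond^=$ is definable from $\acc$, the formula $\alpha$ is common.

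Now let $\sigma\in\LL(\amb)$. Read its outermost occurrences of $\amb$ as $\nabla$ and all others as $\acc$. Take the valuation in \eqref{eq.val}, with the other variables false everywhere. Then $x$ and $y$ are bisimilar in the reflexive closure, so they agree on $\LL(\acc)$. Hence all outermost $\nabla$-subformulas of the reading are false at $r$. They are also false at $z$ under the valuation that makes every variable false everywhere. So the reading has the same value at these two pointed models, whereas $\alpha$ is true at the first and false at the second.
\end{proof}

\section{Concluding words}

We determined what the languages of contingency and accident have in common over each class of the modal cube. Over all frames the common part is the language of the binary operator $\opY$. Symmetry adds $\opU$ and transitivity adds $\opG$, while over reflexive frames and over transitive Euclidean frames all of $\LL(\nabla)$ is common. Throughout the cube, the common properties are exactly those that can be stated safely with one ambiguous word. The proof of Prop.~\ref{prop.safe} uses only (R1) and (R2), so our safe expressions remain safe if the hearer may also take $\amb\phi$ to mean $\neg\Box\phi$ or $\nabla\phi\lor\acc\phi$.

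Several questions remain. Shift-reflexivity is a Horn condition, and we do not know which Horn classes have a finitely generated core. We do not know whether safe expressions must sometimes be exponentially longer than the shortest equivalents in $\LL(\nabla)$ and $\LL(\acc)$. Finally, we have treated a single accessibility relation, and the same questions arise for several agents.

\begin{thebibliography}{99}

\bibitem{BCGM} N.~Bezhanishvili, B.~ten Cate, A.~Ganguly and A.~Meier. Modal fragments. arXiv:2603.05055, 2026.

\bibitem{BRV} P.~Blackburn, M.~de Rijke and Y.~Venema. \emph{Modal Logic}. Cambridge University Press, 2001.

\bibitem{FanEA} J.~Fan. Logics of essence and accident. arXiv:1506.01872, 2015.

\bibitem{Fan} J.~Fan. Bimodal logics with contingency and accident. arXiv:1802.03716, 2018.

\bibitem{FanBis} J.~Fan. Bimodal logic with contingency and accident: bisimulation and axiomatizations. \emph{Logica Universalis}, 15, 2021.

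\bibitem{FanNbh} J.~Fan. Fitchean ignorance and first-order ignorance: a neighborhood look. arXiv:2309.09451, 2023.

\bibitem{FanRum} J.~Fan. Axiomatizing Rumsfeld ignorance. arXiv:2507.17776, 2025.

\bibitem{FWD} J.~Fan, Y.~Wang and H.~van Ditmarsch. Almost necessary. In \emph{Advances in Modal Logic}, volume 10, pages 178--196, 2014.

\bibitem{GV} D.~Gilbert and G.~Venturi. Reflexive-insensitive modal logics. \emph{The Review of Symbolic Logic}, 9:167--180, 2016.

\bibitem{Humberstone} I.~L.~Humberstone. The logic of non-contingency. \emph{Notre Dame Journal of Formal Logic}, 36:214--229, 1995.

\bibitem{Ladner} R.~E.~Ladner. The computational complexity of provability in systems of modal propositional logic. \emph{SIAM Journal on Computing}, 6:467--480, 1977.

\bibitem{Lewis} D.~Lewis. Logic for equivocators. \emph{No\^us}, 16:431--441, 1982.

\bibitem{Marcos} J.~Marcos. Logics of essence and accident. \emph{Bulletin of the Section of Logic}, 34:43--56, 2005.

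\bibitem{MR} H.~Montgomery and R.~Routley. Contingency and non-contingency bases for normal modal logics. \emph{Logique et Analyse}, 9:318--328, 1966.

\end{thebibliography}

\end{document}
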